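# How Robust Is Steiner Tree Sampling? Polylogarithmic Sensitivity to Symmetric Errors in the Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Aslay and Gionis reconstruct a partially observed cascade by sampling Steiner trees with loop-erased random walks. The edge weights given to such a sampler are never known exactly, and we ask how accurate they must be. Consider symmetric weights on $n$ nodes, with ratio $\kappa$ between the largest and the smallest. We prove that symmetric relative errors of size $\varepsilon$ change the probability that the sampled tree contains a given node by $O(\varepsilon\log^6(n\kappa))$. The bound holds on every connected graph, does not depend on the number of terminals, and has a multiplicative form for small probabilities. It extends to non-reversible chains, weighted by their stationary flows, when the errors preserve the net flow across each edge. A factor $\log n$ is necessary. The sensitivity can be linear in $n$ if the errors are asymmetric, or if the importance-resampling step of the original method is applied.

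## I. Introduction

A cascade in a network is usually observed only in part. To infer the rest, Xiao, Aslay and Gionis [1] sample trees that connect the observed infections to a source, and score each hidden node by the probability that it lies in the tree. They call the method robust because it assumes little about the propagation model. However, it needs a weight for every edge, and they suggest unknown weights as one reason for its lower accuracy on real cascades.

In this paper we ask whether the scores are robust to errors in the weights. There is reason for doubt. The weight of a tree is a product of up to $n-1$ edge weights, so relative errors $\varepsilon$ give only an $O(\varepsilon n)$ bound on the change in a probability. For symmetric weights, negative correlation of the edges [3] and Cauchy–Schwarz improve this to $O(\varepsilon\sqrt n)$. We know of no better general bound for the scores, even with one terminal.

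We show that symmetric errors almost entirely cancel. Our contributions are the following.

- We prove that the node probabilities of the loop-erased sampler have sensitivity $O(\log^6(n\kappa))$ to symmetric errors, for any set of terminals (Theorem 1). Thus symmetric weights of polynomial range need only $O(\log\log n)$ significant bits for any fixed accuracy.
- As a tool, we prove the inequality $|\dot P|\le 2P\log(1/P)$ for the derivative of a heat-kernel entry under such errors. It involves no parameter of the graph (Section IV).
- We show that a logarithmic factor is unavoidable, and that asymmetric errors or importance resampling can make the sensitivity linear (Section VI).

## II. Related work

**Loop-erased walks.** The samplers of [1] are based on Wilson's algorithm [2]. With one terminal, the score of a node is the intensity of loop-erased random walk, which Kenyon and Wilson [4] compute on planar graphs. Universality theorems in two and three dimensions [5, 6] show that the scaling limit does not depend on local details of the walk. Our bound is quantitative and assumes no geometry.

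**Perturbing a network.** O'Cinneide [7] bounds the relative error of a stationary distribution by $O(\varepsilon n)$. Harnack inequalities survive bounded changes of conductances [8], whereas mixing times need not [9]. The closest results in spirit are the polylogarithmic bounds on the transfer-current matrix of an arbitrary graph, due to Schild, Rao and Srivastava [10] and sharpened in [11]. That matrix governs correlations between single edges of a spanning tree. Our event depends on entire paths from many terminals.

**Techniques.** Lemma 1 uses entropy dissipation, which goes back to Nash [12]. Lemma 2 adapts sensitivity arguments for CNF formulas [13, 14] to general product spaces. Lemma 5(i) is the known decomposition of a walk into its loop erasure and a Poisson collection of loops [15]. Lemma 5(ii) is close to the pruning of trees by walks in Hutchcroft's interlacement construction [16]. We prove the versions that we need.

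## III. Problem definition

**Contact network.** Let $G=(V,E)$ be a connected directed graph with $n\ge3$ nodes and no self-loops, in which $(a,b)\in E$ implies $(b,a)\in E$. Edges have weights $c(a,b)>0$, and we put $c(a)=\sum_b c(a,b)$ and $\kappa=\max c/\min c$. We assume that the weights are *balanced*, that is, $\sum_b c(b,a)=c(a)$ for all $a$.

Symmetric weights are balanced. A general chain $w$, as in [1], is represented by its stationary flow $c(a,b)=\nu(a)w(a,b)$, where $\nu$ is the stationary distribution. These weights are balanced and define the same walk.

**The sampled tree.** Fix a root $r$ and terminals $X\subseteq V$. For an edge set $F$, let $c(F)$ be the product of its weights. Draw a spanning tree $T$, oriented towards $r$, with probability proportional to $c(T)$. Let $T_X$ consist of $r$ and the paths from $X$ to $r$ in $T$. The *score* of a node $u$ is
$$\pi_u(c)=\Pr[u\in T_X].$$

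The tree $T_X$ is the output of the algorithm TRIM of [1] before resampling. Their algorithm LERW has the same law, since it is Wilson's algorithm with the terminals processed first. Theorem 2 of [1] states instead that LERW samples proportionally to $w(T_X)$, but that statement is incorrect. On an unweighted 4-cycle with one terminal adjacent to $r$, LERW returns the single edge with probability $3/4$, while the weights $1/2$ and $1/8$ would give $4/5$. We analyze the law that the algorithms actually produce.

**Error model.** A *direction* is a function $h$ on $E$ with $h(a,b)=h(b,a)$ and $|h(a,b)|\le c(a,b)$ on every edge. A *symmetric $\varepsilon$-error* replaces $c$ by $c'=c+\varepsilon h$. Equivalently, each weight has relative error at most $\varepsilon$, and each net flow $c(a,b)-c(b,a)$ is unchanged.

**Problem 1** (Score sensitivity). *Bound the change in $\pi_u$ under a symmetric $\varepsilon$-error, uniformly over $G$, $r$, $X$ and $u$.*

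**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $c$ be balanced, and let $c'$ arise from a symmetric $\varepsilon$-error with $\varepsilon\le 1/2$. Then for all $r,X,u$ and all $0<\delta\le 1/(n\kappa)$,*
$$\left|\log\frac{\pi_u(c')+\delta}{\pi_u(c)+\delta}\right|\le C\varepsilon\log^6\frac1\delta .$$

Taking $\delta=1/(n\kappa)$ gives
$$|\pi_u(c')-\pi_u(c)|\le 2C\varepsilon\log^6(n\kappa).$$
If $C\varepsilon\log^6(n\kappa)\le1$, the same choice bounds the relative error of the whole score vector, because $\pi_r=1$:
$$\sum_u|\pi_u(c')-\pi_u(c)|\le 4C\varepsilon\log^6(n\kappa)\sum_u\pi_u(c).$$
Smaller values of $\delta$ give relative guarantees for smaller scores.

We first prove that certain properties of the range of an ordinary walk are insensitive to symmetric errors (Section IV). We then express the effect of each branch of $T_X$ through such properties (Section V).

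## IV. Sensitivity of random walks

Fix a direction $h$. A dot denotes the derivative at $\theta=0$ along $c+\theta h$. Put $N=n\kappa$ and scale the weights so that $1/N\le c(a,b)\le1/n$. Then $c(a)\le1$.

We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$. Statements involving $\delta$ hold for all $\delta\in(0,1/N]$, with $\lambda=\log(1/\delta)\ge 1$. Replacing $\delta$ by a fixed power changes $\lambda$ by a constant factor. Hence an additive error $N^{O(1)}\lambda^{O(1)}\delta$ can always be replaced by $\delta$.

Consider the continuous-time walk that jumps from $a$ to $b$ at rate $c(a,b)$. For $D\subseteq V\setminus\{r\}$, let $L_D$ be the $D\times D$ matrix with diagonal entries $c(a)$ and off-diagonal entries $-c(a,b)$. The walk killed on leaving $D$ has heat kernel $P_t=e^{-tL_D}$. If $f$ vanishes outside $D$, balance gives
$$\langle f,L_Df\rangle=\tfrac12\sum_{(a,b)\in E}c(a,b)(f(a)-f(b))^2\ge N^{-3}\|f\|_2^2 .$$
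The inequality is Cauchy–Schwarz along a path from a maximizer of $|f|$ to $r$. Therefore
$$P_t(a,b)\le e^{-t/N^3}.\tag{1}$$

### A. The heat kernel

The next lemma is where the symmetry of $h$ produces cancellation.

**Lemma 1.** *For $a,b\in D$ and $t>0$, the entry $P=P_t(a,b)$ satisfies $|\dot P|\le2P\log(1/P)$.*

*Proof.* We may assume that $D$ is connected. Let $f=P_s(a,\cdot)$ and $g=P_{t-s}(\cdot,b)$, extended by zero outside $D$. Both are positive on $D$ for $0<s<t$. For an undirected edge $\{x,y\}$ write $\nabla f=f(x)-f(y)$. Duhamel's formula and the symmetry of $h$ give
$$\dot P=-\int_0^t\sum_{\{x,y\}}h(x,y)\,\nabla f\,\nabla g\,ds.\tag{2}$$

Let $\Delta\phi(x)=\sum_y c(y,x)(\phi(y)-\phi(x))$. By balance, $\Delta=-L_D^{\mathsf T}$ on functions that vanish outside $D$. So $\partial_sf=\Delta f$ and $\partial_sg=L_Dg$, and
$$\begin{aligned}
\frac{d}{ds}\langle g,f\log f\rangle
&=\langle g,(1+\log f)\Delta f-\Delta(f\log f)\rangle\\
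&=-\sum_{x\in D}\sum_y g(x)c(y,x)\Big[f(y)\log\frac{f(y)}{f(x)}-f(y)+f(x)\Big].
\end{aligned}$$
The bracket is at least $(\nabla\sqrt f)^2$, since $\log z\ge2(1-z^{-1/2})$. The quantity $\langle g,f\log f\rangle$ equals $0$ at $s=0$ and $P\log P$ at $s=t$. Hence
$$\int_0^t\sum_{\{x,y\}}|h(x,y)|\,(g(x)+g(y))(\nabla\sqrt f)^2\,ds\le P\log(1/P).$$
Applying this to the transposed weights gives the same bound with $f$ and $g$ exchanged. Finally,
$$\begin{aligned}
|\nabla f\,\nabla g|&\le2\,|\nabla\sqrt f|\,|\nabla\sqrt g|\sqrt{f(x)+f(y)}\sqrt{g(x)+g(y)}\\
&\le(g(x)+g(y))(\nabla\sqrt f)^2+(f(x)+f(y))(\nabla\sqrt g)^2 .
\end{aligned}$$
Substituting in (2) proves the lemma. ∎

### B. Unions of independent sets

Let $\mathcal Y$ be a family of at most $n$ subsets of $V$, listed in a fixed order. A set *hits* $\mathcal Y$ if it meets every member.

Let $Z_1,\dots,Z_M$ be independent random subsets of $V$, and let $A$ be the event that their union hits $\mathcal Y$. Let $A^i$ be the same event after $Z_i$ is replaced by an independent copy $Z_i'$. Define
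$$\mathrm{Inf}=\sum_i\Pr[A\setminus A^i]=\sum_i\Pr[A^i\setminus A].$$

**Lemma 2.** *For every $\beta\ge1$,*
$$\mathrm{Inf}\le12\beta^2\big(\min\{\Pr[A],1-\Pr[A]\}+ne^{-\beta}\big).$$

*Proof.* Let $\sigma(Y)=\sum_i\Pr[Z_i\text{ meets }Y]$, and call $Y\in\mathcal Y$ *light* if $\sigma(Y)\le\beta$. If the union misses $Y$ and $A^i$ holds, then $Z_i'$ meets $Y$. So a set that is not light contributes at most $\sigma(Y)e^{-\sigma(Y)}\le\beta e^{-\beta}$ to $\mathrm{Inf}$. It remains to bound
$$I_0=\sum_i\Pr[A\text{ holds, and replacing }Z_i\text{ by }Z_i'\text{ leaves a light set missed}].$$
Exchanging $Z_i$ with $Z_i'$ and considering the first missed light set gives $I_0\le\beta(1-\Pr[A])$.

For the other bound, put each index into a set $R$ independently with probability $\rho=1/(2\beta)$. Let $W_i=Z_i'$ for $i\in R$, and $W_i=Z_i$ otherwise. Call $i\in R$ *essential* if some light set is missed by all the $W_j$ and by all the $Z_j$ with $j\ne i$. Let $Q$ be the number of essential indices.

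Condition on $Z_1,\dots,Z_M,Z_i'$, and suppose that the $i$-th event in $I_0$ holds with light set $Y$. With probability at least $\rho(1-\rho\beta)=1/(4\beta)$, we have $i\in R$ and no $Z_j'$ with $j\in R\setminus\{i\}$ meets $Y$. In that case $i$ is essential. Thus
$$I_0\le4\beta\,\mathbb E[Q\mathbf 1_A].$$

Call a sequence of distinct indices $i_1,\dots,i_q\in R$ *greedy* if each $Z_{i_l}$ meets the first light set missed by
$$W_1\cup\dots\cup W_M\cup Z_{i_1}\cup\dots\cup Z_{i_{l-1}}.$$
On $A\cap\{Q\ge q\}$ such a sequence exists. Indeed, some light set is missed as long as an essential index is unused, and on $A$ every missed set meets a $Z_i$ with $i\in R$ unused.

Given all the $W_j$, the pairs $(\mathbf 1_{i\in R},Z_i)$ are independent. The conditional probability that $i\in R$ and $Z_i$ meets $Y$ is $\rho\Pr[Z_i\text{ meets }Y]$. So the expected number of greedy sequences of length $q$ is at most $(\rho\beta)^q=2^{-q}$. Consequently,
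$$\mathbb E[Q\mathbf 1_A]\le\sum_{q\ge1}\min\{\Pr[A],2^{-q}\}\le3\beta\Pr[A]+e^{-\beta},$$
where we split the sum at $\lceil2\beta\rceil$. The lemma follows. ∎

**Special case: Poisson processes.** Let $U$ be the union of a Poisson process of subsets of $V$ with finite intensity $\xi$, and let $\phi=\Pr[U\text{ hits }\mathcal Y]$. Then
$$\sum_Z\xi(Z)\Pr[U\cup Z\text{ hits }\mathcal Y\text{ but }U\text{ does not}]\le12\beta^2\big(\min\{\phi,1-\phi\}+ne^{-\beta}\big).\tag{3}$$
To see this, split the process into $M$ independent parts of intensity $\xi/M$. In $\mathrm{Inf}$, keep only the outcomes in which part $i$ is empty and its copy has one point. As $M\to\infty$, their total probability tends to the left side of (3).

### C. Walks and loops

A *test* is either the collection of sets that hit some family $\mathcal Y$ of at most $n$ sets, or the complement of such a collection. Let $\mu_t^{ab}$ be the law of the walk from $a$ on $[0,t]$, restricted to paths that stay in $D$ and end at $b$. Its mass is $P_t(a,b)$. For a collection $H$ of sets, $\mu_t^{ab}(H)$ is the mass of the paths whose range belongs to $H$.

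**Lemma 3.** *For every test $H$ and $0<t\le1/\delta$,*
$$|\dot\mu_t^{ab}(H)|\lesssim\lambda^4\mu_t^{ab}(H)+\delta^2.$$

*Proof.* Write $\mu=\mu_t^{ab}$ and assume $\mu\neq0$. Differentiating the density of a path $\eta$ gives $\dot\mu(B)=\mu(S\mathbf 1_B)$ for every event $B$, where
$$S=\sum_{\text{jumps }x\to y}\frac{h(x,y)}{c(x,y)}-\int_0^t\sum_yh(\eta_s,y)\,ds.$$
We have $|S|\le J+t$, where the number $J$ of jumps of the unrestricted walk is dominated by a Poisson variable of mean $t$.

At *level* $\ell$ we cut $[0,t]$ into $2^\ell$ equal intervals. Let $\mathcal F_\ell$ be generated by the positions at their endpoints. For an interval $I$ of length $\tau$ with end positions $x,y$, put $s_I=\dot P_\tau(x,y)/P_\tau(x,y)$. The mass of an atom of $\mathcal F_\ell$ is a product of heat kernels. Therefore, under $\mu$ normalized,
$$S_\ell:=\mathbb E[S\mid\mathcal F_\ell]=\sum_{I\text{ at level }\ell}s_I .$$
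Choose $K$ with $\delta^{-4}\le2^K<2\delta^{-4}$, and set $\beta=8\lambda$. We use the decomposition
$$S=S_0+\sum_{\ell<K}(S_{\ell+1}-S_\ell)+(S-S_K).$$

*The remainder.* Let $I$ be at level $K$, so that $\tau=t2^{-K}\le1$. Compare its contribution to $S$ with $h(x,y)/c(x,y)-\tau\sum_zh(x,z)$, where the first term is omitted if $(x,y)\notin E$. The difference is zero if $I$ contains no jump, at most $2\tau$ if it contains one, and at most $j+3$ if it contains $j\ge2$. Its absolute value therefore has $\mu$-integral $O(\tau^2)$.

Summing over $I$, the variable $S$ is within $O(t^22^{-K})=O(\delta^2)$ of an $\mathcal F_K$-measurable function in $L^1(\mu)$. Hence $\mu(|S-S_K|)\lesssim\delta^2$.

*Large values.* By Lemma 1, $|s_I|>2\beta$ implies $P_\tau(x,y)<e^{-\beta}$. Summing over $y$ and using Lemma 1 again,
$$\mu\big(|s_I|\mathbf 1_{|s_I|>2\beta}\big)\le2n\beta e^{-\beta}.\tag{4}$$
There are fewer than $4\delta^{-4}$ intervals at levels $0,\dots,K$, so these errors total $O(\delta^2)$. In particular, $|\mu(S_0\mathbf 1_H)|\le2\beta\mu(H)+O(\delta^2)$.

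*One level.* For $I$ at level $\ell$ with halves $I',I''$, put $d_I=s_{I'}+s_{I''}-s_I$. Then $S_{\ell+1}-S_\ell=\sum_Id_I$. Given $\mathcal F_\ell$, the pieces of the path on the intervals $I$ are independent. Each $d_I$ depends only on its own piece and has mean zero.

Let $H^I$ be the event that the range belongs to $H$ after piece $I$ is resampled. It is conditionally independent of $d_I$, so
$$\mathbb E[\mathbf 1_Hd_I\mid\mathcal F_\ell]=\mathbb E[(\mathbf 1_H-\mathbf 1_{H^I})d_I\mid\mathcal F_\ell].$$
Apply Lemma 2 to the ranges of the pieces. The outcomes with $|d_I|\le6\beta$ contribute, in total over $I$, at most
$$12\beta\cdot\mathrm{Inf}\lesssim\beta^3\big(\Pr[H\mid\mathcal F_\ell]+ne^{-\beta}\big).$$
If $|d_I|>6\beta$, the largest of $|s_I|,|s_{I'}|,|s_{I''}|$ exceeds $2\beta$ and is at least $|d_I|/3$. These outcomes are therefore covered by (4). Integrating over $\mathcal F_\ell$ and summing over the $K\lesssim\lambda$ levels proves the lemma. ∎

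Define the *Green measure* and the *loop measure* on subsets of $D$ by
$$g^{ab}(H)=\int_0^\infty\mu_t^{ab}(H)\,dt,\qquad m(H)=\sum_{a\in D}\int_0^\infty\mu_t^{aa}(H)\,\frac{dt}t .$$
We use $m$ only on sets of at least two nodes, where it is finite.

**Lemma 4.** *Every test $H$ satisfies $|\dot g^{ab}(H)|\lesssim\lambda^4g^{ab}(H)+\delta$. If all sets in $H$ have at least two nodes, then also $|\dot m(H)|\lesssim\lambda^4m(H)+\delta$.*

*Proof.* For $t\le\delta^{-4}$, apply Lemma 3 with $\delta^4$ in place of $\delta$. For $t>\delta^{-4}\ge N^4$, Cauchy–Schwarz and (1) give
$$|\dot\mu_t^{ab}(H)|\lesssim te^{-t/(2N^3)}\le te^{-t^{1/4}/2}\lesssim t^{-2}.$$
For $m$ and $t<\delta^4$, use instead that the path must jump, so that
$$|\dot\mu_t^{aa}(H)|\le\mathbb E[(J+t)\mathbf 1_{J\ge1}]\le2t.$$
Integrating these bounds gives both claims. The same estimates, for $\theta$ near zero, justify differentiation under the integrals. ∎

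Let $\eta$ be the walk from $z\in D$ stopped on leaving $D$. Its *range* is the set of nodes of $D$ that it visits. For $B\subseteq V\setminus D$, the probability that $\eta$ ends in $B$ and has range in a test $H$ is
$$p=\sum_{b\in D}g^{zb}(H)\sum_{y\in B}c(b,y).$$
Lemma 4 therefore gives
$$|\dot p|\lesssim\lambda^4p+\delta.\tag{5}$$

## V. Sensitivity of Steiner trees

Let $F_D$ be the random forest in which each node of $D$ has one outgoing edge and there are no cycles, drawn with probability proportional to its weight. A node of $D$ *drains* to the node outside $D$ at which its path ends.

Let $F$ be a possible union of such paths, and let $Y$ be its set of nodes in $D$. By the matrix-tree theorem, with $\det L_\emptyset=1$,
$$\Pr[F\subseteq F_D]=c(F)\,\frac{\det L_{D\setminus Y}}{\det L_D}.\tag{6}$$
Given this event, the remaining edges have the law of $F_{D\setminus Y}$. By Wilson's theorem [2], the path from $z$ in $F_D$ has the law of the loop erasure $\mathrm{LE}(\eta)$.

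The root and the terminals have score $1$, so fix $u\notin X\cup\{r\}$. For $D\subseteq V\setminus\{u,r\}$, put
$$\Psi(D)=\Pr[\text{some terminal in }D\text{ drains to }u\text{ in }F_D].$$
For each terminal that drains to $u$, the nodes of $D$ on its path form a *witness*. Let $\mathcal Y_D$ be the random family of witnesses, so that $\Psi(D)=\Pr[\mathcal Y_D\ne\emptyset]$.

### A. Restoring the erased loops

Let $\gamma$ be a simple path from $z\in D$, stopped on leaving $D$, and let $\Gamma$ be its set of nodes in $D$. Take a Poisson process of intensity $m$, independent of $F_D$. Let $\Gamma^+$ be the union of $\Gamma$ and all sets of the process that meet $\Gamma$.

**Lemma 5.** *(i) Given $\mathrm{LE}(\eta)=\gamma$, the range of $\eta$ has the law of $\Gamma^+$.*

*(ii) $\Psi(D\setminus\Gamma)=\Pr[\Gamma^+\text{ does not hit }\mathcal Y_D]$.*

*Proof.* For $D'\subseteq D$, the eigenvalues of $L_{D'}$ have positive real parts. By Frullani's integral, the $m$-mass of the subsets of $D'$ is
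$$\int_0^\infty\Big(\operatorname{tr}e^{-tL_{D'}}-\sum_{a\in D'}e^{-tc(a)}\Big)\frac{dt}t=\log\frac{\prod_{a\in D'}c(a)}{\det L_{D'}} .$$
For $Y\subseteq D\setminus\Gamma$, inclusion–exclusion then gives the mass of the sets that meet both $\Gamma$ and $Y$. Hence
$$\Pr[\Gamma^+\cap Y=\emptyset]=\frac{\det L_D\,\det L_{D\setminus(\Gamma\cup Y)}}{\det L_{D\setminus\Gamma}\,\det L_{D\setminus Y}}.\tag{7}$$

(i) Wilson's theorem and (6), applied in $D\setminus Y$, give
$$\Pr[\mathrm{LE}(\eta)=\gamma,\ \eta\text{ avoids }Y]=c(\gamma)\frac{\det L_{D\setminus(\Gamma\cup Y)}}{\det L_{D\setminus Y}}.$$
Dividing by the case $Y=\emptyset$ yields the right side of (7). Both random sets contain $\Gamma$, and avoidance probabilities determine the law of a random set.

(ii) Fix a nonempty set of terminals in $D$. Let $F$ be a possible union of their paths in which all of them drain to $u$, and whose node set $Y$ is disjoint from $\Gamma$. Multiplying (6) by (7) gives
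$$\Pr[F\subseteq F_D,\ \Gamma^+\cap Y=\emptyset]=\Pr[F\subseteq F_{D\setminus\Gamma}].$$
Sum over $F$. The left side becomes the probability that all these terminals have witnesses avoiding $\Gamma^+$. The right side becomes the probability that they all lie outside $\Gamma$ and drain to $u$ in $F_{D\setminus\Gamma}$. Inclusion–exclusion over the set of terminals proves the claim. ∎

### B. The effect of one branch

Fix $z\in D$ and write $q(\gamma)=\Pr[\mathrm{LE}(\eta)=\gamma]$. From now on, sums over $\gamma$ run over the paths that do *not* end at $u$.

**Lemma 6.** *Let $f(\gamma)$ be either $\Psi(D\setminus\Gamma)$ or $\Psi(D)-\Psi(D\setminus\Gamma)$. Then $f\ge0$ and*
$$\Big|\sum_\gamma\dot q(\gamma)f(\gamma)\Big|\lesssim\lambda^6\sum_\gamma q(\gamma)f(\gamma)+\delta .$$

*Proof.* By Lemma 5(ii),
$$f(\gamma)=\Pr[\mathcal Y_D\ne\emptyset,\ \Gamma^+\in H].$$
Here $H$ is the test "does not hit $\mathcal Y_D$" in the first case, and "hits $\mathcal Y_D$" in the second. The function $f$ is not differentiated in the statement, so we may condition on a value $\mathcal Y$ of $\mathcal Y_D$. It then suffices to prove the inequality with $f$ replaced by $\phi(\gamma)=\Pr[\Gamma^+\in H]$, for a fixed test $H$.

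By Lemma 5(i), $p=\sum_\gamma q(\gamma)\phi(\gamma)$ is the probability that $\eta$ does not end at $u$ and has range in $H$. This identity holds for all weights, so
$$\sum_\gamma\dot q\,\phi=\dot p-\sum_\gamma q\,\dot\phi .$$
The first term is bounded by (5). It remains to show that $|\dot\phi(\gamma)|\lesssim\lambda^6\phi(\gamma)+\delta$.

Let $B$ be the event that $\Gamma^+$ does not hit $\mathcal Y$. On $B$, let $H'$ be the collection of sets that meet $\Gamma$ and every member of $\mathcal Y$ missed by $\Gamma^+$. These are exactly the sets whose addition to the Poisson process makes $B$ fail. The collection $H'$ is a test defined by at most $|D|+1\le n$ sets. Two of those sets are disjoint, so every member of $H'$ has at least two nodes.

The derivative of a Poisson expectation with respect to the intensity of a point is the expected effect of adding that point. Together with Lemma 4, this gives
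$$|\dot\phi(\gamma)|=\big|\mathbb E[\mathbf 1_B\,\dot m(H')]\big|\lesssim\lambda^4\,\mathbb E[\mathbf 1_B\,m(H')]+\delta .$$
The last expectation is the left side of (3), for the members of $\mathcal Y$ disjoint from $\Gamma$ and the restriction of $m$ to sets meeting $\Gamma$. With $\beta=\lambda$, it is $O(\lambda^2(\phi(\gamma)+n\delta))$. This proves the required bound. ∎

### C. Summing over the branches

The bound in Lemma 6 is relative. This lets us sum over the branches without losing a factor $|X|$.

**Lemma 7.** *For all $D\subseteq V\setminus\{u,r\}$, we have $|\dot\Psi(D)|\lesssim\lambda^6\Psi(D)+\delta$.*

*Proof.* If $D$ contains no terminal, then $\Psi(D)=0$ for all weights. Otherwise take $z\in X\cap D$, and let $\alpha=1-\sum_\gamma q(\gamma)$ be the probability that $z$ drains to $u$. Revealing the path of $z$ gives
$$\Psi(D)=\alpha+\sum_\gamma q(\gamma)\Psi(D\setminus\Gamma).\tag{8}$$
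Put $f(\gamma)=\Psi(D)-\Psi(D\setminus\Gamma)$. By (8),
$$\sum_\gamma qf=\alpha(1-\Psi(D))\le\alpha.$$
Differentiating (8) and using $\sum_\gamma\dot q=-\dot\alpha$, we obtain
$$\dot\Psi(D)=\dot\alpha\,(1-\Psi(D))-\sum_\gamma\dot qf+\sum_\gamma q(\gamma)\dot\Psi(D\setminus\Gamma).$$
Bound the first term by (5) with the empty family, and the second by Lemma 6. For an absolute constant $C_1$,
$$|\dot\Psi(D)|\le C_1(\lambda^6\alpha+\delta)+\sum_\gamma q(\gamma)|\dot\Psi(D\setminus\Gamma)|.$$
By (8) and induction on $|D|$, it follows that $|\dot\Psi(D)|\le C_1(\lambda^6\Psi(D)+|D|\delta)$. The factor $|D|$ is absorbed by our convention on $\delta$. ∎

*Proof (of Theorem 1).* Let $D_0=V\setminus\{u,r\}$ and
$$g_0=\frac{\det L_{D_0}}{\det L_{V\setminus\{r\}}}=\big(L_{V\setminus\{r\}}^{-1}\big)_{uu}.$$
This is the total mass of $g^{uu}$ in the domain $V\setminus\{r\}$. We have $1\le g_0\le N^3$, by $c(u)\le1$ and (1). So Lemma 4 gives $|\dot g_0|\lesssim\lambda^4g_0$.

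Reveal the path from $u$ to $r$ in $T$. By (6), it consists of an edge $(u,z)$ with $z\in D_0$, followed by $\gamma$, with probability $g_0\,c(u,z)\,q_z(\gamma)$. Here $q_z$ refers to the walk from $z$ in $D_0$. Given this path, $u\in T_X$ exactly when some terminal in $D_0\setminus\Gamma$ drains to $u$. Hence
$$\pi_u=g_0\sum_zc(u,z)A_z,\qquad A_z=\sum_\gamma q_z(\gamma)\Psi(D_0\setminus\Gamma),$$
where $A_r=\Psi(D_0)$ accounts for a direct edge to the root.

Lemmas 6 and 7 give $|\dot A_z|\lesssim\lambda^6A_z+\delta$. Using $|h|\le c$ and absorbing the factor $g_0\le N^3$ in the additive error, we get
$$|\dot\pi_u|\lesssim\lambda^6\pi_u+\delta.\tag{9}$$

For $0\le\theta\le1/2$, the weights $c+\theta h$ are balanced, have ratio at most $3\kappa$, and admit $h/2$ as a direction. Applying (9) to them, with $\delta/3$ in place of $\delta$, gives
$$\Big|\frac d{d\theta}\log\big(\pi_u(c+\theta h)+\delta\big)\Big|\lesssim\log^6\frac1\delta .$$
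Integrating over $[0,\varepsilon]$ completes the proof. ∎

**Special case: edge scores.** The method of [1] also ranks edges. For symmetric weights, replace an undirected edge of weight $c$ by two edges of weight $2c$ in series. The new node lies in the sampled tree with the same probability as the old edge did. So Theorem 1 also holds for undirected edge scores, with a larger constant.

## VI. Limits of robustness

**Theorem 2.** *In each of the following settings there are arbitrarily large graphs with equal weights on which a node probability changes by at least $0.1$:*

1. *the law of $T_X$, under symmetric errors of size $O(1/\log n)$;*
2. *the law of $T_X$ with one terminal, under asymmetric errors of size $2/n$ that keep the weights balanced;*
3. *the law on Steiner trees proportional to $c(T_X)$, or the large-sample limit of LERW with the resampling step of [1], with one terminal and under symmetric errors of size $2/n$.*

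*Proof.* (1) Take nodes $u,r$ and $M+1$ paths $u,x_1,\dots,x_d$ that share only $u$ and have edges of weight $1$. Join every $x_i$ to $r$ by an edge of weight $s$. The terminals are the copies of $x_d$.

The tree path from $u$ to $r$ uses the node $x_1$ of one copy, and the terminal of that copy cannot drain to $u$. The other $M$ terminals do so independently, each with the probability $a(s)$ that the walk from $x_d$ reaches $u$ before $r$. Thus $\pi_u=1-(1-a(s))^M$. Solving the harmonic recurrence gives
$$a(s)=\frac{\cosh(\omega/2)}{\cosh((d+\frac12)\omega)},\qquad 2\cosh\omega=2+s.$$
At $s=1$ we have $d\omega/ds=1/\sqrt5$, so $a(1+1/d)/a(1)\to e^{-1/\sqrt5}$ as $d\to\infty$.

Take $M=\lceil1/a(1)\rceil$, so that $\log n=\Theta(d)$. For $s=1$ the score tends to $1-e^{-1}>0.63$. For $s=1+1/d$ it tends to $1-\exp(-e^{-1/\sqrt5})<0.48$.

(2) Take a cycle with $n=2d$ nodes and a terminal opposite to $r$. Let $u$ be an interior node of the clockwise arc from the terminal to $r$, so that $\pi_u=1/2$. Multiply all clockwise weights by $1+1/d$. By the gambler's ruin formula, the odds of this arc become $(1+1/d)^d\ge2$.

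(3) On the same cycle, multiply the weights of that arc by $1+1/d$ in both directions. Under the law proportional to $c(T_X)$, its odds become $(1+1/d)^d$. Under LERW they become only $1+1/d$. The resampling step multiplies the probability of a tree by the weighted degrees of its non-root nodes. This contributes a further factor $(1+1/d)^{d-1}$, so the odds are again at least $2$. ∎

## VII. Conclusion

We have shown that, before resampling, the node scores of the loop-erased Steiner tree sampler have sensitivity $O(\log^6(n\kappa))$ to symmetric errors in balanced weights, for any number of terminals. The product distribution that the sampler was meant to approximate has no such guarantee. When the weights are uncertain, this is a reason to omit the resampling step.

Two questions remain open. The first is the right power of the logarithm, which lies between $1$ and $6$. The second is the right dependence on $\kappa$, which matters for non-reversible chains whose stationary flows have exponential range.
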